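# Factor 3 Is Optimal for Agnostic Distribution Learning with Efficient Generators, Relative to a Random Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

An agnostic distribution learner achieves factor $\alpha$ if its hypothesis is at most $\alpha$ times as far from the target, in statistical distance, as the best member of a known family, up to a small additive error. [Hiroka, Hsieh, and Morimae 2025] achieve factor $3+1/\mathrm{poly}$ for all efficiently samplable classical and quantum families, using proper learners with powerful oracles. Improper learners can achieve factor 2 [Bousquet, Kane, and Moran 2019], even efficiently if the probabilities of the candidates can be evaluated [Aamand et al. 2026]. We ask whether this gain survives when the candidates are only samplable and the hypothesis must be an efficient generator.

Relative to a random oracle, it does not. For every constant $N\ge3$ and every $\alpha<3-2/N$, we construct $N$ classical polynomial-time samplers for which no learner achieves factor $\alpha$. This holds even if the learner is computationally unbounded, takes $2^{n/3}$ samples, and outputs a quantum circuit of size $2^{n/5}$. The bound is tight, because mixtures of the candidates achieve $3-2/N$.

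Without oracles, we prove the same bound for polynomial-size generators, at infinitely many lengths, in two settings. For generators that receive a prompt, it follows from $\mathbf{SZK}\not\subseteq\mathbf{P}/\mathrm{poly}$ (from $\mathbf{SZK}\not\subseteq\mathbf{BQP}/\mathrm{poly}$ for quantum generators). For generators without prompts, it follows from a nonstandard assumption: average-case hardness of $\mathbf{SZK}$ against time $2^{O(n)}$ with polynomial advice. Finally, if small circuits can sample posteriors, then an unbounded learner achieves factor 2 with polynomial-size generators without prompts.

## 1 Introduction

In the generator model of distribution learning [KMR+94], a learner receives samples from an unknown distribution $T$ and outputs a circuit that produces similar samples. In the agnostic version, $T$ is arbitrary, and the learner competes with a known family $\{D_z\}_z$. It achieves *factor $\alpha$* if, for any prescribed small $\varepsilon$ and $\delta$, its hypothesis $h$ satisfies
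$$\mathsf{SD}(T,h)\le\alpha\cdot\mathsf{Opt}(T)+\varepsilon,\qquad \mathsf{Opt}(T):=\min_z\mathsf{SD}(T,D_z),$$
with probability at least $1-\delta$. Here $\mathsf{SD}$ is the statistical distance.

Hiroka, Hsieh, and Morimae [HHM25] related this task to quantum cryptography and quantum advantage. They achieve factor $3+1/\mathrm{poly}$ for classical samplers with a $\Sigma_3^{\mathbf P}$ oracle, and for quantum samplers with a $\Sigma_2^{\mathbf{PP}}$ oracle [HHM25, Theorems 5.3 and 5.4]. The oracle is needed only during learning. The hypothesis is a member of the family, so it runs in polynomial time.

They justify the constant 3 by a lower bound of Bousquet, Kane, and Moran [BKM19]. That bound, however, applies only to proper learners, and the same paper shows that improper learners achieve factor 2. Recent work even obtains factor 2 with a fast sampler as the hypothesis [AAC+26]. That sampler evaluates the probabilities $D_z(x)$ each time it runs, which need not be feasible when the $D_z$ are given as circuits. This leaves the following question.

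> *Can a sufficiently powerful learner beat factor 3 while still outputting an efficient generator?*

### 1.1 Our Results

We answer this question negatively relative to a random oracle, and also under hardness assumptions on statistical zero knowledge ($\mathbf{SZK}$). Our learners are computationally unbounded and know the family completely. We restrict only the number of samples and the size of the output circuit.

**A tight lower bound relative to a random oracle.** Our main result is the following.

**Theorem 1.1.** *Let $N\ge3$ and $\varepsilon\in(0,1)$ be constants. There are a constant $d>0$ and classical polynomial-time oracle samplers $D_1,\dots,D_N$ such that, with probability 1 over a random oracle, the following holds for all sufficiently large $n$. Let $2\le m\le N$. Consider any learner that takes at most $2^{n/3}$ samples and outputs a quantum oracle circuit $h$ of size at most $2^{n/5}$. Then there is a target $T$ with $\mathsf{Opt}(T)\le d$ and*
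$$\Pr\left[\mathsf{SD}(T,h)\ge\left(3-\frac2m-\varepsilon\right)d\right]\ \ge\ 1-\frac{m-1}{N}-\varepsilon.\tag{1}$$

The learner may read the entire oracle, and $h$ may query it in superposition.

The case $m=N$ excludes every factor below $3-2/N$. A mixture of the candidates achieves $3-2/N$ [AACS26], and a mixture is an efficient generator. So relative to a random oracle, the optimal factor for families of $N$ samplers is exactly $3-2/N$. For three samplers it is already $7/3$.

The case $1\ll m\ll N$ excludes every constant factor below 3, even for learners that need to succeed only with probability $0.01$. Our family is classical, so this limits both the classical and the quantum theorem of [HHM25].

**Lower bounds without oracles.** Many generators receive a prompt as input. For them, the target is a distribution over prompt–output pairs, and the distance is averaged over the target's prompts. In this setting, a standard worst-case assumption suffices.

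**Theorem 1.2.** *Assume $\mathbf{SZK}\not\subseteq\mathbf{P}/\mathrm{poly}$ (resp. $\mathbf{SZK}\not\subseteq\mathbf{BQP}/\mathrm{poly}$). For all constants $N\ge3$ and $\varepsilon\in(0,1)$, there are $d>0$ and $N$ classical polynomial-time samplers with prompts that have the following property. For every polynomial $s$ and infinitely many $n$, the conclusion of Theorem 1.1 holds, with no oracle, for classical (resp. quantum) generators of size $s(n)$ with prompts.*

Without prompts we use a stronger assumption, which is not a standard one. It says that some problem in $\mathbf{SZK}$ is hard on a constant fraction of its $n$-bit instances for algorithms with time $2^{O(n)}$ and polynomial advice (Assumption 5.2).

**Theorem 1.3.** *Under the classical (resp. quantum) version of Assumption 5.2, the conclusion of Theorem 1.2 holds for samplers and generators without prompts.*

**Some hardness assumption is necessary.** We say that posterior sampling is easy if, for every small circuit that outputs a pair $(j,x)$, another small circuit approximately samples $j$ given $x$ (Definition 6.1). This is a non-uniform way of saying that distributional one-way functions [IL89], or in the quantum case distributional one-way puzzles [CGG24], do not exist.

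**Theorem 1.4.** *Suppose that classical (resp. quantum) posterior sampling is easy. Let $\{D_z\}_{z\in\{0,1\}^n}$ be a family without prompts that is samplable in classical (resp. quantum) polynomial time. Then an unbounded learner with $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ samples outputs a classical (resp. quantum) generator $h$ of size $\mathrm{poly}(n,1/\varepsilon)$ such that $\mathsf{SD}(T,h)\le2\,\mathsf{Opt}(T)+\varepsilon$ with probability at least $1-\delta$.*

We do not prove a converse to Theorem 1.4. In particular, we do not derive our lower bound from one-way functions or one-way puzzles alone.

### 1.2 Related Works

**Upper bounds.** Factor 3 goes back to Yatracos [Yat85]. Factor 2 was obtained in [BKM19], and with nearly optimal sample complexity in [BBE+21]. Aamand et al. [AAC+26] achieve factor 2 in near-linear time, given sample and density access to the candidates. They also report concurrent work of Kale, Shaeiri, and Talwar that needs only comparisons of densities.

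It is noted in [AAC+26] that an efficient selection algorithm needs both kinds of access. Our restriction is different: the learner has both, and the generator it writes may use the code of the samplers.

**Lower bounds.** The closest earlier result is due to Aamand, Aliakbarpour, Chen, and Silwal [AACS26]. They prove the bound $3-2/N$ unconditionally, but only for hypotheses that are mixtures. We use their pattern of one surplus region and one deficit region per candidate. We also use the randomly perturbed targets of [BKM19, AACS26].

In their example the regions are explicit, and the uniform distribution achieves factor 2. Our contribution is to hide the surplus regions from all small circuits.

**Hardness of sampling.** Blanc et al. [BKL+25] prove, relative to a random oracle, lower bounds for classical circuits that approximate a quantumly samplable distribution. We need a bound against quantum circuits, for the overlap of a few classically samplable distributions.

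### 1.3 Technical Overview

**From learning to finding a center.** Suppose that all candidates are at distance $d$ from a distribution $R$. By perturbing the $i$-th candidate on a random set of points, we obtain a target at distance about $d$ from it whose samples look like samples of $R$. The learner cannot locate the perturbation, so its error is about $d+\mathsf{SD}(D_i,h)$. It cannot identify $i$ either. To beat factor 3, it must therefore output a distribution at distance noticeably less than $2d$ from most candidates.

We build the candidates from a *sunflower*: $N$ samplers that share a common core and have disjoint petals. The center keeps the core and drops the petals. If no small circuit can avoid the petals, then no small circuit is a better center than a mixture.

**Proof of Theorem 1.1.** Sampler $i$ chooses a seed $r$. It outputs a label $y=F(r)$, for a random function $F$, together with a short hash of $(i,r)$. If $y$ has many preimages, the hash reveals almost nothing about $i$, so $y$ belongs to the core. If $y$ has few preimages, the hash determines $i$, so $y$ belongs to a petal.

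We take $F$ to be a product of many independent functions. By the central limit theorem, the intermediate case is then rare. Hashing a preimage in this way comes from [HILL99]. Obtaining all-or-nothing behavior from anti-concentration is in the spirit of [AIK+21].

To favor the core, a circuit must favor labels with many preimages. Zhandry's collision bounds show that a fixed circuit cannot do this on average. Our circuit, however, is chosen after the oracle, and we need a failure probability small enough for a union bound over all circuits. We obtain it by salting the labels, a familiar defense against advice (see [CGLQ20]). Here the circuit chooses its own salt, and we handle this with a concentration inequality.

**Proofs of Theorems 1.2 and 1.3.** An $\mathbf{SZK}$ instance defines two distributions that are either almost equal or almost disjoint. No-instances thus give the core, and yes-instances give the petals. With prompts, a reduction can hand its instance to the generator. Without prompts, it must wait for the generator to output that instance, which takes time $2^{O(n)}$.

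## 2 Preliminaries

### 2.1 Basic Notations

All domains are finite. For a measure $\mu$ and a function $\phi$, we write $\mu(\phi)=\sum_x\mu(x)\phi(x)$, and we identify a set with its indicator. For distributions $\mu$ and $\mu'$,
$$\mathsf{SD}(\mu,\mu')=\sum_x(\mu(x)-\mu'(x))_+=\max_{0\le\phi\le1}\big(\mu(\phi)-\mu'(\phi)\big)=1-\sum_x\min(\mu(x),\mu'(x)).$$
$U_n$ is uniform on $\{0,1\}^n$. In Sections 3–5, asymptotic notation refers to $n\to\infty$ with all other parameters constant. Complexity classes consist of promise problems.

A *generator* is a randomized or quantum circuit over a fixed finite gate set, with classical output. We identify it with its output distribution. Size counts gates and wires, so there are $2^{O(s\log s)}$ generators of size at most $s$, also when oracle gates are allowed.

A generator *with prompts* takes a classical input $e$. When the target's prompt has marginal $\rho$, we identify such a generator with the joint distribution of $e\leftarrow\rho$ and its output. The model without prompts is the case of a single, empty prompt.

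### 2.2 Lemmas

We use five known results.

**Lemma 2.1 (Leftover hash lemma [HILL99]).** *Let $r$ be uniform on a set of size at least $2^{b+\kappa}$, and let $a$ be a random pairwise independent hash function into $\{0,1\}^b$. Then $\mathsf{SD}((a,a(r)),(a,U_b))\le2^{-\kappa/2}$.*

**Lemma 2.2 ([Zha12, Zha15]).** *An algorithm with $q$ quantum queries distinguishes a random function $[M]\to[M]$ from a random permutation with advantage $O(q^3/M)$. It distinguishes a random function from $u\circ j$, for independent random functions $j:[M]\to[M']$ and $u:[M']\to[M]$, with advantage $O(q^3/M')$.*

**Lemma 2.3 ([BBBV97]).** *Let the oracles $H$ and $H'$ differ only on a set $Z$. Let $\psi_t$ be the state of a quantum algorithm with oracle $H$ before its $t$-th query, and let $\Pi_Z$ project that query onto $Z$. The output distributions under $H$ and $H'$ are at distance at most $2\sum_t\|\Pi_Z\psi_t\|$.*

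**Lemma 2.4 ([SV03]).** *For every problem in $\mathbf{SZK}$, one can map an instance and $1^n$, in polynomial time, to classical generators $C_0,C_1$. Their distance is at least $1-2^{-n}$ for yes-instances and at most $2^{-n}$ for no-instances. Moreover, deciding a fixed Boolean function of the answers to a constant number of instances, all satisfying the promise, is again in $\mathbf{SZK}$.*

**Lemma 2.5 (XOR lemma, see [GNW11]).** *For all $\delta,\xi>0$ and $r\in\mathbb N$, there is $u\in\mathbb N$ with the following property. Let $\chi:\{0,1\}^n\to\{0,1\}$. Let $y$ consist of $r$ groups of $u$ uniform $n$-bit strings, and let $\mathrm{par}(y)\in\{0,1\}^r$ list the XOR of $\chi$ over each group. If a Boolean function $A$ distinguishes $(y,\mathrm{par}(y))$ from $(y,U_r)$ with advantage more than $\xi$, then a circuit of size $\mathrm{poly}(n)$ with $A$-gates computes $\chi$ on all but a $\delta$ fraction of inputs.*

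The case $r=1$ is the usual black-box form, and the general case follows by a hybrid argument.

The next lemma is a variant of Chatterjee's concentration argument [Chat07].

**Lemma 2.6.** *Let $X=(X_1,\dots,X_K)$ have independent coordinates, and let $\nu\ge0$. Let $B_k(X)\in[-1,1]$ satisfy $\mathbb E[B_k\mid(X_j)_{j\ne k}]\le\nu$, and put $B=\sum_kB_k$. Let $\Delta_k(X)$ be the largest change of $B$ that can be caused by changing $X_k$. If $\sum_k\Delta_k(X)\le\Lambda$ for all $X$, then for all $\tau>0$,*
$$\Pr[B\ge K\nu+\tau]\le\exp(-\tau^2/(2\Lambda)).$$

*Proof.* Let $B^{(k)}$ be the minimum of $B$ over all values of $X_k$. It does not depend on $X_k$, and $0\le B-B^{(k)}\le\Delta_k$. For $\lambda\ge0$,
$$\mathbb E[B_ke^{\lambda B}]\le\mathbb E[B_ke^{\lambda B^{(k)}}]+\mathbb E[e^{\lambda B}-e^{\lambda B^{(k)}}]\le\nu\,\mathbb E[e^{\lambda B}]+\lambda\,\mathbb E[\Delta_ke^{\lambda B}].$$
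Summing over $k$ gives $\frac{d}{d\lambda}\ln\mathbb E[e^{\lambda B}]\le K\nu+\lambda\Lambda$. Integrate, and apply Markov's inequality with $\lambda=\tau/\Lambda$. ∎

## 3 Hardness of Learning from Hidden Sunflowers

From now on, $N\ge3$ and $p:=1/(N-1)$. We first name the conclusion of our lower bounds, and then the object from which we derive it.

**Definition 3.1 (Hard family).** A family $D_1,\dots,D_N$ is *$(\varepsilon,d)$-hard against size $s$ at length $n$* if the following holds. For every $m\in\{2,\dots,N\}$ and every randomized map from at most $2^{n/3}$ samples to generators of size at most $s$, some target $T$ satisfies $\mathsf{Opt}(T)\le d$ and (1).

**Definition 3.2 (Hidden sunflower).** Let $\rho$ be a distribution of prompts. Let $S_1,\dots,S_N$ be samplers that, on prompt $e$, output pairs $(y,w)$, where the *label* $y$ has the same distribution for all of them. Let $\pi$ be the joint distribution of $(e,y)$.

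These form an *$\eta$-sunflower hidden from size $s$* if there are a set $\mathsf{Pet}$ of pairs $(e,y)$ and a function $\mathsf{dec}(e,y,w)\in[N]$ that satisfy the following conditions.

1. **Balance:** $|\pi(\mathsf{Pet})-p|\le\eta$.
2. **Common core:** $\sum_{y,w}\min_iS_i(y,w\mid e)\ge1-p-\eta$ for every $e$ in the support of $\rho$.
3. **Disjoint petals:** $\Pr_{S_i}[(e,y)\in\mathsf{Pet}\text{ and }\mathsf{dec}(e,y,w)\ne i]\le\eta$ for every $i$.
4. **Hiding:** For every generator $g$ of size at most $s$ that outputs a label or $\bot$, there is a function $\omega(e,y)\in[0,1]$ with $\pi(\omega)\ge1-\eta$ and
$$\sum_{e,\ y\ne\bot}\omega(e,y)\,g(e,y)\,\big(p-1_{\mathsf{Pet}}(e,y)\big)\le\eta.$$

Hiding says that about a $p$ fraction, or more, of the labels produced by $g$ are petal labels. The weight $\omega$ discounts labels that $g$ produces too often, such as a hard-wired core label. None of $\mathsf{Pet}$, $\mathsf{dec}$, and $\omega$ has to be efficiently computable.

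**Theorem 3.3.** *For all $N\ge3$ and $\varepsilon\in(0,1)$, there are constants $\eta,d\in(0,1)$ such that the following holds for all sufficiently large $n$. If $S_1,\dots,S_N$ form an $\eta$-sunflower hidden from size $s$, then the family constructed below is $(\varepsilon,d)$-hard against size $s$ at length $n$. This holds for classical and for quantum generators, and relative to any oracle.*

**Construction.** Fix a rational $\beta\in(0,\varepsilon/(8N)]$, and set
$$\theta:=\beta N,\qquad d_0:=\beta p/2,\qquad\eta:=\varepsilon d_0/14,\qquad d:=d_0+\eta.$$
Add $N$ new symbols $1,\dots,N$, called *markers*, to the output domain. With probability $1/2$, the sampler $Q_i$ runs $S_i$. Otherwise it outputs a uniform marker other than $i$, so each such marker has probability $p/2$. Define
$$\bar Q:=\frac1N\sum_jQ_j,\qquad q_i:=(1-\beta)\bar Q+\beta Q_i,\qquad D_i:=q_i\times U_n.$$
We call the last $n$ bits of an output its *tag*.

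The label, or $\bot$ for a marker, is encoded in fixed output positions. Extracting it from a generator therefore does not increase the size. Implementing the rational probabilities above with fair coins changes $D_i$ by $O(2^{-n})$, which the $o(1)$ terms below absorb.

For a generator $h$, let $h'$ be its distribution with the tag removed. Theorem 3.3 rests on two lemmas.

**Lemma 3.4.** *Let $h$ have size at most $s$, and let $2\le m\le N$. Fewer than $m$ indices $i$ satisfy $\mathsf{SD}(q_i,h')<(2-2/m)d_0-3\eta$.*

**Lemma 3.5.** *There is a random pair $(i,T)$, with $i$ uniform in $[N]$ and $T$ a target with prompt marginal $\rho$, that has the following properties. Let $h$ be the output of any learner on at most $2^{n/3}$ samples from $T$.*

1. *Conditioned on an event of probability $1-o(1)$, the index $i$ is uniform and independent of $h$.*
2. *With probability $1-o(1)$, we have $\mathsf{Opt}(T)\le d$ and $\mathsf{SD}(T,h)\ge d_0+(1-2\theta)\,\mathsf{SD}(q_i,h')-\eta$.*

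*The $o(1)$ terms do not depend on the learner or on the sunflower.*

*Proof of Theorem 3.3.* By the two lemmas, with probability at least $1-(m-1)/N-o(1)$ we have $\mathsf{Opt}(T)\le d$ and
$$\mathsf{SD}(T,h)\ge\left(3-\tfrac2m-4\theta\right)d_0-4\eta\ge\left(3-\tfrac2m-4\theta\right)d-7\eta\ge\left(3-\tfrac2m-\varepsilon\right)d.$$
The last step uses $4\theta\le\varepsilon/2$ and $7\eta\le\varepsilon d/2$. By averaging, some fixed $T$ attains at least this probability. The probability is positive, so this $T$ satisfies $\mathsf{Opt}(T)\le d$. ∎

*Proof of Lemma 3.4.* Fix $I\subseteq[N]$ with $|I|=m$. We bound the average of $\mathsf{SD}(q_i,h')$ over $i\in I$ from below.

Let $g$ be the label part of $h$, and take $\omega$ from the hiding property. Define $\gamma$ by
$$(1-p)\gamma+p/m=1-1/m.$$
Since $m\ge2$ and $p(m-1)\le1$, we have $1/m\le\gamma\le1$.

For $i\in I$, define a test $\phi_i$ with values in $[0,1]$ as follows.

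- On marker $j$, it equals $0$ if $j=i$, $1$ if $j\in I\setminus\{i\}$, and $1-1/m$ if $j\notin I$.
- On a pair whose label is outside $\mathsf{Pet}$, it equals $\omega\gamma$.
- On a pair whose label is in $\mathsf{Pet}$, it equals $\omega$ if $\mathsf{dec}=i$, $0$ if $\mathsf{dec}\in I\setminus\{i\}$, and $\omega/m$ if $\mathsf{dec}\notin I$.
- On malformed strings, it equals $0$.

The average $\bar\phi=\frac1m\sum_{i\in I}\phi_i$ equals $1-1/m$ on every marker. On pairs it equals
$$\omega\cdot\Big(1-\tfrac1m+\big(\gamma-\tfrac1m\big)(p-1_{\mathsf{Pet}})\Big).$$
Hiding gives the first inequality below. Balance and $\pi(\omega)\ge1-\eta$ give the second.
$$h'(\bar\phi)\le1-\tfrac1m+\eta,\qquad\bar Q(\bar\phi)\ge1-\tfrac1m-\eta.\tag{2}$$

Next we compute $Q_i(\phi_i)$. Since $pN=1+p$, the markers contribute
$$\tfrac p2\Big(m-1+(N-m)\big(1-\tfrac1m\big)\Big)=\tfrac12(1+p)\big(1-\tfrac1m\big).$$
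By balance, disjointness of the petals, and $\pi(\omega)\ge1-\eta$, the pairs contribute at least
$$\tfrac12\big((1-p)\gamma+p-3\eta\big)=\tfrac12(1+p)\big(1-\tfrac1m\big)-\tfrac32\eta.$$
Hence $Q_i(\phi_i)\ge(1+p)(1-1/m)-2\eta$. Combining this with (2),
$$\frac1m\sum_{i\in I}\mathsf{SD}(q_i,h')\ge(1-\beta)\bar Q(\bar\phi)+\frac\beta m\sum_{i\in I}Q_i(\phi_i)-h'(\bar\phi)\ge\beta p\big(1-\tfrac1m\big)-3\eta.$$
The right-hand side is $(2-2/m)d_0-3\eta$, so the $m$ distances cannot all be smaller than this value. ∎

*Proof of Lemma 3.5.* We first construct a center, and then the targets.

**The center.** For each prompt, let $C_0$ be a measure on pairs with total mass exactly $1-p$. We obtain it from $\min_iS_i$ by scaling down, or by adding mass at most $\eta$. This is possible by the common core property.

Let $C$ be $C_0/2$ together with mass $p/2$ on each of the $N$ markers. For each prompt, its total mass is $(1-p+Np)/2=1$. The excess of $C$ over $Q_i$ is $p/2$ on marker $i$ and at most $\eta/2$ on pairs. Thus $R:=(1-\beta)\bar Q+\beta C$ satisfies
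$$d_0\le\mathsf{SD}(R,q_i)\le d_0+\eta/2.\tag{3}$$
We also have $R\ge(1-\beta)\bar Q$ and $q_i\le(1-\beta+\beta N)\bar Q$ pointwise, and so $R\ge(1-\theta)q_i$. Therefore
$$W_i:=q_i+(R-q_i)/\theta$$
is a distribution with prompt marginal $\rho$.

**The targets.** Choose $i$ uniformly. Form $V\subseteq\{0,1\}^n$ by including each tag independently with probability $\theta$. The target $T$ draws a uniform tag $v$. It draws the rest of its sample from $W_i$ if $v\in V$, and from $q_i$ otherwise.

The sampled tags are distinct except with probability $2^{-n/3}$, and this event is independent of $i$. Given $i$ and distinct tags, the remaining parts of the samples are independent draws from $\theta W_i+(1-\theta)q_i=R$. This proves the first item.

**The distances.** We have
$$\mathsf{SD}(T,D_i)=\frac{|V|}{\theta2^n}\,\mathsf{SD}(R,q_i).$$
By (3) and Chebyshev's inequality, this is at most $d_0+\eta/2+o(1)\le d$ with probability $1-o(1)$.

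Now condition on $i$, the samples, and $h$. Let $Z$ consist of the tags that occur in the samples or have probability more than $2^{-n/2}$ under $h$. Then $|Z|\le2^{n/2+1}$. The events $v\in V$, for $v\notin Z$, are still independent and have probability $\theta$.

Let $\Delta=\mathsf{SD}(q_i,h')$. Choose sets $A$ and $A'$ with $(q_i-h')(A)=\Delta$ and $(R-q_i)(A')\ge d_0$. Let $E$ be the set of $(x,v)$ such that $v\notin Z$ and
$$(v\notin V\text{ and }x\in A)\quad\text{or}\quad(v\in V\text{ and }x\in A').$$
The random variable $Y=T(E)-h(E)$ is at most $\mathsf{SD}(T,h)$. Over the choice of $V$,
$$\mathbb E[Y]\ge(1-\theta)(q_i-h')(A)+\theta(W_i-h')(A')-|Z|2^{-n}\ge(1-2\theta)\Delta+d_0-o(1).$$
Here we used $\theta(W_i-h')=(R-q_i)+\theta(q_i-h')$ and $(q_i-h')(A')\ge-\Delta$.

Finally, $Y$ is a sum of independent terms, one for each $v\notin Z$. The term for $v$ has absolute value at most $2^{-n}+h(v)$, where $h(v)\le2^{-n/2}$ is the probability of tag $v$ under $h$. Hence $\mathrm{Var}[Y]=O(2^{-n/2})$, and Chebyshev's inequality gives the second item. ∎

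## 4 Hidden Sunflowers from a Random Oracle

By Theorem 3.3, the following result implies Theorem 1.1.

**Theorem 4.1.** *For all $N\ge3$ and $\eta\in(0,1)$, there are classical polynomial-time oracle samplers $S_1,\dots,S_N$ without prompts that have the following property. With probability 1 over a random oracle, for all sufficiently large $n$, they form an $\eta$-sunflower hidden from quantum generators of size $2^{n/5}$.*

*Proof.* Fix an integer $\kappa$ with $N2^{-\kappa/2}\le\eta/2$.

Let $X_1,X_2,\dots$ be independent copies of $1+\mathrm{Poisson}(1)$. The variable $\log_2X_1$ has mean $\mu>0$ and finite variance $\sigma^2>0$. Let $\zeta$ be the $p$-quantile of the standard normal distribution, and put $b=\lfloor\mu L+\zeta\sigma\sqrt L\rfloor$. By the central limit theorem, both probabilities
$$\Pr[X_1\cdots X_L\le2^{b\pm\kappa}]$$
tend to $p$ as $L\to\infty$. Fix a constant $L$ for which $b>\kappa$ and both are within $\eta/4$ of $p$.

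**Construction.** Let $M=2^{15n}$. Disjoint parts of the oracle $H$ specify independent random functions $F_{k,l}:[M]\to[M]$, for $k\in\{0,1\}^n$ and $l\in[L]$. We call $k$ a *salt*, and $(F_{k,1},\dots,F_{k,L})$ the *block* of $k$. We fix the rest of the oracle arbitrarily. The sampler $S_i$ works as follows.

1. Choose $k\leftarrow\{0,1\}^n$ and $r\leftarrow[M]^L$.
2. Choose $a:[N]\times[M]^L\to\{0,1\}^b$ from an efficient pairwise independent family.
3. Output $y=(k,F_{k,1}(r_1),\dots,F_{k,L}(r_L))$ and $w=(a,a(i,r))$.

For $y=(k,y_1,\dots,y_L)$, let $c(y)=\prod_l|F_{k,l}^{-1}(y_l)|$ be its number of preimages. Define
$$\mathsf{Pet}=\{y:c(y)\le2^{b-\kappa}\}.$$

**Balance.** Over a random oracle and $y\leftarrow\pi$, the factors of $c(y)$ are independent copies of $1+\mathrm{Bin}(M-1,1/M)$. These converge in distribution to the $X_l$. In particular, $p':=\mathbb E_H[\pi(\mathsf{Pet})]$ satisfies $|p'-p|\le\eta/4+o(1)$.

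Each of the two quantities $\pi(c\le2^{b\pm\kappa})$ is an average of $2^n$ independent variables in $[0,1]$, one per block. By Hoeffding's inequality, both are within $\eta/2$ of $p$, except with probability $\exp(-\Omega(2^n))$. This gives balance, and we use the same event for the common core.

**Common core.** Given $y$, the seed $r$ is uniform among its $c(y)$ preimages. If $c(y)>2^{b+\kappa}$, then by Lemma 2.1 each $S_i(\cdot\mid y)$ is within $2^{-\kappa/2}$ of $(a,U_b)$. For such $y$,
$$\sum_w\min_iS_i(w\mid y)\ge1-N2^{-\kappa/2}\ge1-\eta/2.$$
These labels have mass at least $1-p-\eta/2$, which gives the required bound.

**Disjoint petals.** Let $\mathsf{dec}$ output the least $i'$ for which the hash value equals $a(i',r')$ for some preimage $r'$ of $y$, and $1$ if there is none. For $y\in\mathsf{Pet}$, pairwise independence bounds its error by $Nc(y)2^{-b}\le N2^{-\kappa}\le\eta$.

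**Hiding.** Define the *score* of a label $y$ to be $p'-1_{\mathsf{Pet}}(y)$, and the score of $\bot$ to be $0$. All scores lie in an interval of length one. We use the following claim and prove it afterwards.

**Claim 4.2.** *There is $\nu=o(1)$, $\nu\ge0$, with the following property. If an algorithm makes at most $2^{2n}$ quantum queries to a random block $k$, and outputs $\bot$ or a label with salt $k$, then its expected score is at most $\nu$.*

Fix a generator $g$ of size $s\le2^{n/5}$, independently of the blocks. Run it $J=\lceil\eta2^n\rceil$ times. Let $Y_k$ be the first output with salt $k$, or $\bot$ if there is none. Let $B_k(H)$ be the expected score of $Y_k$ for the oracle $H$, and let $B=\sum_kB_k$.

Write $g_k$ for the probability that one run has salt $k$. For a label $y$ with salt $k$, define
$$\omega(y)=\frac1J\sum_{j=0}^{J-1}(1-g_k)^j\ \in\ [1-Jg_k/2,\ 1].$$
The salt is uniform under $\pi$, and $\sum_kg_k\le1$. Hence $\pi(\omega)\ge1-J/2^{n+1}\ge1-\eta$. Moreover, $\Pr[Y_k=y]=J\omega(y)g(y)$, and so
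$$B=J\sum_y\omega(y)g(y)\big(p'-1_{\mathsf{Pet}}(y)\big).\tag{4}$$

We apply Lemma 2.6 with the blocks as coordinates. Producing $Y_k$ takes at most $Js\le2^{2n}$ queries. By Claim 4.2, the expectation of $B_k$ given the other blocks is at most $\nu$.

Suppose that $H'$ differs from $H$ only in block $k$, and couple each of the $J$ runs optimally. The value $Y_{k'}$ is unchanged unless some run with differing outcomes has salt $k'$ under $H$ or under $H'$. Each such run therefore affects at most two salts. The set $\mathsf{Pet}$ changes only within salt $k$. By Lemma 2.3,
$$|B(H)-B(H')|\le1+2J\,\mathsf{SD}(g^H,g^{H'})\le1+4J\sum_t\|\Pi_k\psi_t\|,$$
where $\Pi_k$ projects onto queries to block $k$, and the $\psi_t$ are the states of one run under $H$.

The projectors $\Pi_k$ are orthogonal, so $\sum_k\|\Pi_k\psi_t\|\le2^{n/2}$ by Cauchy–Schwarz. We may thus take
$$\Lambda=2^n+4Js2^{n/2}=O(2^{1.7n}).$$
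Lemma 2.6 now gives
$$\Pr_H[B\ge2^n\nu+\eta J/4]\le\exp(-\Omega(2^{0.3n})).$$

There are only $2^{O(n2^{0.2n})}$ generators of size at most $2^{n/5}$. Hence, except with probability $\exp(-\Omega(2^{0.3n}))$, all of them have $B/J\le\eta/4+o(1)$. By (4), all of them then satisfy
$$\sum_y\omega(y)g(y)\big(p-1_{\mathsf{Pet}}(y)\big)\le\eta/4+|p-p'|+o(1)\le\eta.$$
The failure probabilities are summable over $n$, so the Borel–Cantelli lemma completes the proof. ∎

*Proof of Claim 4.2.* We symmetrize the oracle, as in [Chai19]. Write $F_{k,l}=G_l\circ\sigma_l$, with independent random functions $G_l$ and random permutations $\sigma_l$. The score of a label depends only on the $G_l$.

For fixed $G_1,\dots,G_L$, the expected score is, up to an additive constant, the acceptance probability of an algorithm with $O(2^{2n})$ queries to the $\sigma_l$. Using Lemma 2.2 with $M'=2^{7n}$, replace each $\sigma_l$ first by a random function and then by $u_l\circ j_l$. We continue to compute scores from the $G_l$. The expected score changes by $O(2^{6n}/M')=o(1)$.

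In the new experiment, condition on all $u_l$ and $j_l$, and on the values of each $G_l$ on the image of $u_l$. These determine the oracle seen by the algorithm. Its output is therefore independent of the remaining values of the $G_l$.

Except with probability $LM'^2/M=o(1)$, each $G_l$ is injective on the image of $u_l$. In that case, for any output $y$, each $y_l$ has at most one preimage under $G_l$ inside that image. Its number of preimages outside the image is stochastically dominated by $\mathrm{Bin}(M-1,1/M)$, independently for different $l$. So $y\in\mathsf{Pet}$ with conditional probability at least $p'$, and its conditional expected score is at most zero. ∎

## 5 Hidden Sunflowers from Statistical Zero Knowledge

Both constructions in this section use the same gadget.

**Lemma 5.1.** *For every problem in $\mathbf{SZK}$, there are polynomial-time samplers $E_1,\dots,E_N$, taking an instance $x$ and $1^n$, with the following properties. If $x$ is a no-instance, then $\sum_w\min_iE_i(w\mid x)\ge1-N2^{-n}$. If $x$ is a yes-instance, then some function of $(x,w)$ recovers $i$ from $w\leftarrow E_i(x)$ with error at most $N2^{-n}$, for every $i$.*

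*Proof.* Take $C_0,C_1$ from Lemma 2.4. Let $E_i$ output $N$ independent samples, the $i$-th from $C_1$ and the others from $C_0$.

For a no-instance, every $E_i$ is within $2^{-n}$ of $C_0^{\otimes N}$. For a yes-instance, some set $A$ has $C_1(A)\ge1-2^{-n}$ and $C_0(A)\le2^{-n}$. The decoder outputs the first position whose sample lies in $A$. ∎

### 5.1 Generators with Prompts

*Proof of Theorem 1.2.* Take $\eta$ from Theorem 3.3. Fix a problem in $\mathbf{SZK}$ that has no polynomial-size classical (resp. quantum) circuits.

A prompt is a tuple $e=(x_1,\dots,x_{N-1})$ of $n$-bit instances. The sampler $S_i$ chooses a uniform label $y\in[N-1]$ and draws $w\leftarrow E_i(x_y)$. Let $\mathsf{Pet}$ consist of the pairs $(e,y)$ for which $x_y$ is a yes-instance.

Fix a polynomial $s$, and let $s'$ be a sufficiently large polynomial in $s$ and $n$. We claim that for infinitely many $n$, there are distributions $\mu_1$ on yes-instances and $\mu_0$ on no-instances of length $n$ that circuits of size $s'(n)$ distinguish with advantage at most $\eta/2$.

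Suppose that there are no such distributions at length $n$. We may assume that both kinds of instance occur at this length, since otherwise the problem is trivial there. By the minimax theorem, some distribution over circuits of size $O(s'(n))$ accepts every yes-instance with probability at least $\eta/2$ higher than every no-instance. By Hoeffding's inequality, some list of $O(n/\eta^2)$ of these circuits keeps a gap of $\eta/4$ on all instances. Running them and applying a threshold decides the problem at length $n$ in polynomial size. This cannot happen for all large $n$, which proves the claim.

For a length given by the claim, define $\rho$ as follows. Choose $j\in[N-1]$ uniformly, draw $x_j\leftarrow\mu_1$, and draw the other instances independently from $\mu_0$. Every prompt has exactly one petal label, so $\pi(\mathsf{Pet})=p$. For large $n$, Lemma 5.1 gives the common core and disjoint petals.

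For hiding, take $\omega=1$. We must bound
$$p\Pr[g(e)\ne\bot]-\Pr[g(e)=j].$$
If $x_j$ is drawn from $\mu_0$ instead, then $e$ is independent of $j$, and this expression is zero. The replacement changes each of the two probabilities by at most $\eta/2$, since $j$ and the other instances can be hard-wired into a distinguisher. The expression is therefore at most $\eta$, and Theorem 3.3 applies. ∎

### 5.2 Generators without Prompts

**Assumption 5.2.** *There are a constant $\delta>0$ and a problem in $\mathbf{SZK}$ with the following two properties.*

1. *A uniform $n$-bit string satisfies the promise with probability $1-o(1)$.*
2. *Every randomized (resp. quantum) algorithm with running time $2^{O(n)}$ and $\mathrm{poly}(n)$ bits of classical advice errs on a uniform $n$-bit string with probability at least $\delta$, for infinitely many $n$.*

The circuits of Lemma 2.4 may use $n^c$ random bits for a large constant $c$, so exhaustive search does not refute this assumption. A heuristic candidate is to expand an $n$-bit string, with a public hash function, into a much longer instance of a subexponentially hard problem in $\mathbf{SZK}$.

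*Proof of Theorem 1.3.* Take $\eta$ from Theorem 3.3. Let $\chi$ be the indicator of the yes-instances. Fix $r$ with $2^{-r}\le\eta^2/4$, and put $p'=\lfloor p2^r\rfloor/2^r$. Take $u$ from Lemma 2.5, with error $\delta/2$ and advantage $\eta^2/4$.

A label $y$ is a uniform string of length $\ell=r\cdot u\cdot n$, viewed as $r$ groups of $u$ instances. Reading $\mathrm{par}(y)$ as an integer, let
$$\mathsf{Pet}=\{y:\mathrm{par}(y)<p'2^r\}.$$
By Lemma 2.4, deciding membership in $\mathsf{Pet}$ is in $\mathbf{SZK}$, with a promise that holds for a $1-o(1)$ fraction of labels. The sampler $S_i$ outputs $y$ and $w\leftarrow E_i(y)$, where $E_i$ is given by Lemma 5.1 for this problem.

Fix a polynomial $s$. Call $n$ *bad* if $|\pi(\mathsf{Pet})-p|>\eta/2$, or if hiding fails for some generator of size $s(n)$. At every large length that is not bad, Lemma 5.1 gives the remaining two conditions of Definition 3.2. It therefore suffices to show that infinitely many lengths are not bad. We use the following claim and prove it afterwards.

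**Claim 5.3.** *At each bad length, there is a Boolean function $A$ with*
$$\big|\mathbb E_y[A(y)(p-1_{\mathsf{Pet}}(y))]\big|>\eta^2/2.$$
*A single algorithm computes these functions, with error at most $2^{-n}$, in time $2^{O(n)}$ with polynomial advice.*

Since $|p-p'|\le\eta^2/4$, the test $(y,t)\mapsto A(y)\cdot1[t<p'2^r]$ distinguishes $(y,\mathrm{par}(y))$ from $(y,U_r)$ with advantage more than $\eta^2/4$. Include the circuit given by Lemma 2.5 in the advice. We obtain an algorithm with time $2^{O(n)}$ and polynomial advice that computes $\chi$ with error $\delta/2+o(1)$ at all bad lengths. By Assumption 5.2, infinitely many lengths are not bad. ∎

*Proof of Claim 5.3.* If $|\pi(\mathsf{Pet})-p|>\eta/2$, take $A=1$.

Otherwise, let $g$ violate hiding. Put $\lambda=2^{-\ell}/\eta$ and $\omega(y)=\min(1,\lambda/g(y))$, with $\omega(y)=1$ if $g(y)=0$. At most an $\eta$ fraction of labels have $g(y)>\lambda$, so $\pi(\omega)\ge1-\eta$. Since hiding fails,
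$$\sum_y\min(g(y),\lambda)\big(p-1_{\mathsf{Pet}}(y)\big)>\eta.$$
Define $f(\tau)=\mathbb E_y\big[1[g(y)>\tau]\,(p-1_{\mathsf{Pet}}(y))\big]$. The last inequality says that $\int_0^\lambda f(\tau)\,d\tau>\lambda\eta^2$. As $f\le1$, we have $f>\eta^2/2$ on a set of measure at least $\lambda\eta^2/2$.

The values $g(y)$ cut $[0,\lambda]$ into at most $2^\ell+1$ intervals, and $f$ is constant inside each of them. So $f>\eta^2/2$ on one such interval of length $2^{-O(n)}$. Choose a number $\tau$ with $O(n)$ bits in its middle third, and let $A(y)=1[g(y)>\tau]$.

Every $g(y)$ is at distance at least $2^{-O(n)}$ from $\tau$. Given $g$ and $\tau$ as advice, we can therefore compute $A(y)$ by running $g$ a total of $2^{O(n)}$ times and counting the occurrences of $y$. ∎

## 6 Factor 2 from Posterior Sampling

In this section, generators have no prompts.

**Definition 6.1.** Classical (resp. quantum) *posterior sampling is easy* if there is a polynomial $f$ with the following property. For every $\eta>0$ and every classical (resp. quantum) generator of size $s$ that outputs a pair $(j,x)$, some circuit of the same kind and of size $f(s,1/\eta)$ maps $x$ to $j'$ so that $\mathsf{SD}((j,x),(j',x))\le\eta$.

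Our proof combines the distance constraints of [BKM19] with pointwise quantiles, which also underlie [AAC+26]. We subsample the family so that the generator stays small although there are $2^n$ candidates.

*Proof of Theorem 1.4.* We prove the bound $2\,\mathsf{Opt}(T)+7\varepsilon$ for $\varepsilon<1$, which suffices after rescaling. Let $\ell$ be the output length.

**An inefficient hypothesis.** Start with $q=U_\ell$. In each round, let $A_z=\{x:D_z(x)>q(x)\}$, and use fresh samples to estimate all $T(A_z)$ within $\varepsilon$. If some estimate exceeds $q(A_z)+2\varepsilon$, multiply $q$ by $e^\varepsilon$ on $A_z$ and normalize. Otherwise stop.

When the estimates are accurate, Hoeffding's lemma shows that an update decreases $D_{KL}(T\|q)$ by at least
$$\varepsilon\big(T(A_z)-q(A_z)\big)-\varepsilon^2/8\ge7\varepsilon^2/8.$$
Initially $D_{KL}(T\|q)\le\ell$, so $O(\ell/\varepsilon^2)$ rounds suffice. The stated number of samples makes all estimates accurate with probability $1-\delta$. At the end, for all $z$,
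$$\mathsf{SD}(q,D_z)=D_z(A_z)-q(A_z)\le\mathsf{SD}(T,D_z)+3\varepsilon.\tag{5}$$

**A hypothesis with a short description.** Let $k=\lceil1/\varepsilon^2\rceil$. For a list $\vec z=(z_1,\dots,z_k)$, let $f_1(x)\ge\dots\ge f_k(x)$ be the sorted values of $D_{z_j}(x)$. The total mass of $f_1$ is at least one, and that of $f_k$ is at most one. So some convex combination $h_{\vec z}$ of two consecutive functions $f_a,f_{a+1}$ is a distribution.

Let $\hat G(x,\tau)$ be the fraction of indices $j$ with $D_{z_j}(x)>\tau$. For every distribution $h$,
$$1-\frac1k\sum_j\mathsf{SD}(h,D_{z_j})=\sum_x\int_0^{h(x)}\hat G(x,\tau)\,d\tau.\tag{6}$$
The distribution $h_{\vec z}$ maximizes (6), because $\hat G\ge a/k$ below its graph and $\hat G\le a/k$ above it.

Now draw the $z_j$ independently from any distribution $w$, and let $G=\mathbb E[\hat G]$. Then
$$\mathbb E\sum_x\int_0^\infty(\hat G-G)^2\,d\tau\le\frac1k\sum_x\int_0^\infty G\,d\tau=\frac1k\le\varepsilon^2.$$
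The region under the graph of a distribution has measure one. By Cauchy–Schwarz, there is thus a list for which replacing $\hat G$ by $G$ changes (6) by at most $\varepsilon$, for all $h$ simultaneously. This list satisfies
$$\mathbb E_{z\leftarrow w}\,\mathsf{SD}(h_{\vec z},D_z)\le\mathbb E_{z\leftarrow w}\,\mathsf{SD}(q,D_z)+2\varepsilon.$$

By the minimax theorem, some distribution over lists has $\mathbb E\,\mathsf{SD}(h_{\vec z},D_z)\le\mathsf{SD}(q,D_z)+2\varepsilon$ for every $z$. By Hoeffding's inequality and convexity, some average $h^*$ of $O(n/\varepsilon^2)$ distributions $h_{\vec z}$ has $\mathsf{SD}(h^*,D_z)\le\mathsf{SD}(q,D_z)+3\varepsilon$ for every $z$. The learner finds one by exhaustive search. By (5) and the triangle inequality,
$$\mathsf{SD}(T,h^*)\le2\,\mathsf{Opt}(T)+6\varepsilon.$$

**An efficient generator.** To sample $h_{\vec z}$, draw $j\leftarrow[k]$ and $x\leftarrow D_{z_j}$, and accept with probability $h_{\vec z}(x)/\sum_{j'}D_{z_{j'}}(x)$. A trial succeeds with probability $1/k$, and an accepted sample has distribution $h_{\vec z}$.

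The acceptance probability is a convex combination of two order statistics of the posterior vector $(\Pr[j\mid x])_j$. It is therefore 1-Lipschitz in that vector for the maximum norm. By running the circuit of Definition 6.1 $\mathrm{poly}(k,1/\eta)$ times, we estimate it with expected error $O(\eta)$.

Take $\eta$ to be a small constant multiple of $\varepsilon/k$, and make $O(k\log(2/\varepsilon))$ trials. This samples $h_{\vec z}$ within distance $\varepsilon$. Choosing one of the lists at random gives a generator of polynomial size within distance $\varepsilon$ of $h^*$. ∎

## References

[AACS26] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal. How fast can you find a good hypothesis? COLT 2026. arXiv:2509.03734.

[AAC+26] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066.

[AIK+21] S. Agrawal, Y. Ishai, E. Kushilevitz, V. Narayanan, M. Prabhakaran, V. Prabhakaran, A. Rosen. Secure computation from one-way noisy communication, or: anti-correlation via anti-concentration. CRYPTO 2021.

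[BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.

[BBE+21] O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran. Statistically near-optimal hypothesis selection. FOCS 2021.

[BKL+25] G. Blanc, C. Koch, J. Lange, C. Strassle, L.-Y. Tan. The power of quantum circuits in sampling. arXiv:2510.03645.

[BKM19] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT 2019. arXiv:1902.05876.

[CGG24] K.-M. Chung, E. Goldin, M. Gray. On central primitives for quantum cryptography with classical communication. CRYPTO 2024.

[CGLQ20] K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS 2020.

[Chai19] A. Chailloux. A note on the quantum query complexity of permutation symmetric functions. ITCS 2019.

[Chat07] S. Chatterjee. Stein's method for concentration inequalities. Probab. Theory Related Fields, 2007.

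[GNW11] O. Goldreich, N. Nisan, A. Wigderson. On Yao's XOR-lemma. In *Studies in Complexity and Cryptography*, 2011.

[HHM25] T. Hiroka, M.-H. Hsieh, T. Morimae. Hardness of quantum distribution learning and quantum cryptography. arXiv:2507.01292.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

[IL89] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.

[KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC 1994.

[SV03] A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. J. ACM, 2003.

[Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist., 1985.

[Zha12] M. Zhandry. How to construct quantum random functions. FOCS 2012.

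[Zha15] M. Zhandry. A note on the quantum collision and set equality problems. Quantum Inf. Comput., 2015. arXiv:1312.1027.
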